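\documentclass[11pt,a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsfonts,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}

\newcommand{\Prob}{{\mathsf{P}}}
\newcommand{\SINE}{{\mathscr S}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\R}{{\mathbb R}}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title[Recovering the test function of an additive functional]{Recovering the Test Function\\ from the Distribution of an Additive Functional\\ of the Sine Process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In three settings, additive functionals of the sine process are shown to determine their test function up to translation and reflection. Among real-analytic functions that are $O(|x|^{-2-\gamma})$, $\gamma>0$, the distribution of a single functional suffices, provided the maximum of the function is positive, non-degenerate and attained only once. For two functions of a Hardy-type class in a strip that are not related by these symmetries, the Kolmogorov--Smirnov distance between the functionals at scale $R$ is at least $R^{-CR}$ for large $R$. Among bounded, exponentially decaying Borel functions, one exponential moment on an infinite bounded set of scales suffices.
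\end{abstract}

\maketitle

The sine process $\Prob_\SINE$ is the point process on $\R$ with correlation functions
\begin{equation*}
\rho_N(x_1,\dots,x_N)=\det\bigl(\SINE(x_i,x_j)\bigr)_{i,j=1}^N,\qquad
\SINE(x,y)=\frac{\sin\pi(x-y)}{\pi(x-y)}.
\end{equation*}
We write $\E$ for the expectation under $\Prob_\SINE$. A real function $f\in L_1(\R)$ gives rise to the additive functional $S_f(X)=\sum_{x\in X}f(x)$ and to its centred version $\overline S_f=S_f-\int f$. The map $f\mapsto\overline S_f$ extends by continuity to the space $\dot H_{1/2}(\R)$ of functions, taken modulo constants, for which
\begin{equation*}
\|f\|_{\dot H_{1/2}}^2=\int_\R|\xi|\,|\widehat f(\xi)|^2\,d\xi<\infty,\qquad
\widehat f(\xi)=\int_\R e^{-i\xi x}f(x)\,dx.
\end{equation*}
Let $\mathring f$ be the function with Fourier transform $-\sgn(\xi)\widehat f(\xi)$. As in~\cite{Bufetov}, $\mathcal{HL}(\delta)$ consists of the bounded holomorphic functions $h$ in the strip $|\im z|<\delta$ with $\sup_{|y|<\delta}\int|h'(x+iy)|^2dx<\infty$, and $d_{KS}$ is the uniform distance between distribution functions.

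By Soshnikov's theorem~\cite{Soshnikov}, the distribution of $\overline S_{f(\,\cdot\,/R)}$ tends to the Gaussian law $\mathcal N(0,\|f\|^2_{\dot H_{1/2}}/4\pi^2)$ as $R\to\infty$. Bufetov~\cite{Bufetov} bounded the speed of this convergence in the metric $d_{KS}$; for $\mathring f\in\mathcal{HL}(\delta)$ his bound is $c/R$. The limit retains just one number, the norm of $f$. How much of $f$ does the distribution retain before the limit is taken?

Call $f$ and $g$ \emph{congruent} if $g(x)=f(\pm x+a)$ for some sign and some $a\in\R$. Congruent functions give equally distributed functionals. For the Poisson process the same is true of all equimeasurable functions. For the sine process, even one scale can be enough to recover the function.

\begin{Theorem}\label{thm:one}
Let $f,g\colon\R\to\R$ be real-analytic, and let $|f(x)|+|g(x)|=O(|x|^{-2-\gamma})$ at infinity for some $\gamma>0$. Assume that $f$ has a positive maximum, attained at exactly one point, and that $f''\ne0$ at that point. If $\overline S_f$ and $\overline S_g$ have the same distribution, or even if
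\begin{equation*}
\Prob_\SINE(\overline S_f>t)=\Prob_\SINE(\overline S_g>t)\quad\text{for all sufficiently large }t,
\end{equation*}
then $f$ and $g$ are congruent.
\end{Theorem}

Nothing is assumed here about the maxima of $g$. At large scales the conditions on the maximum and on the rate of decay can be dropped: the next result holds in the whole holomorphic class of~\cite{Bufetov} and is quantitative.

\begin{Theorem}\label{thm:large}
Let $f,g\in\dot H_{1/2}(\R)$ be real, with $\mathring f,\mathring g\in\mathcal{HL}(\delta)$ for some $\delta>0$. If $f$ and $g$ are not congruent modulo constants, then there is $C=C(f,g)$ such that for all sufficiently large $R$
\begin{equation*}
d_{KS}\bigl(\overline S_{f(\,\cdot\,/R)},\overline S_{g(\,\cdot\,/R)}\bigr)\ge R^{-CR}.
\end{equation*}
\end{Theorem}

For comparison, by Johansson's theorem~\cite{Johansson} two centred trigonometric polynomial statistics of a Haar unitary $n\times n$ matrix with the same limit variance lie within $O(n^{-cn})$ of each other; see also~\cite{CJL}.

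Under exponential decay no smoothness is needed, and the distribution may be replaced by a single moment. For a real $u\in L_1(\R)$ put
\begin{equation*}
\tau_u(R)=\E\prod_{x\in X}\bigl(1+u(x/R)\bigr).
\end{equation*}
This is the truncated Wiener--Hopf determinant with symbol $1+u$.

\begin{Theorem}\label{thm:moment}
Let $u,\tilde u$ be real functions, integrable with the weight $e^{a|x|}$ for some $a>0$. If $\tau_u(R)=\tau_{\tilde u}(R)$ on an infinite bounded set of positive $R$, then $u$ and $\tilde u$ are congruent up to a null set. For every $\alpha\in(0,1)$ the statement is false with the weight $\exp(|x|^\alpha)$.
\end{Theorem}

\begin{Corollary}\label{cor:moment}
Let $R$ range over an infinite bounded set of positive numbers. Up to congruence and null sets,
\begin{enumerate}
\item the numbers $\E\exp\overline S_{f(\,\cdot\,/R)}$ determine $f$ among bounded, exponentially decaying real Borel functions;
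\item the gap probabilities $\Prob_\SINE(X\cap RE=\varnothing)$ determine $E$ among bounded Borel sets.
\end{enumerate}
\end{Corollary}

Theorem~\ref{thm:one} rests on the asymptotics of $\E\exp(\lambda S_f)$ as $\lambda\to+\infty$. The main contribution comes from configurations with about $\lambda/\log\lambda$ particles near the maximum of $f$, and these particles form a Hermitian matrix model. The first two terms of its free energy determine the Taylor series of $f$. Propositions~\ref{prop:local}--\ref{prop:HZ} prepare this argument. Below, $c,C$ are positive constants that may change from line to line.

\begin{Proposition}\label{prop:local}
Let $f$ be continuous, $f(x)=O(|x|^{-2-\gamma})$ with $\gamma>0$, and $M=\max f>0$. Let $J$ be a compact interval whose interior contains the set $\{f=M\}$. Then, as $\lambda\to+\infty$,
\begin{equation*}
\E e^{\lambda S_f}=\bigl(1+O(\lambda^{-c})\bigr)\sum_{N\ge0}T_N^f,\qquad
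T_N^f=\frac1{N!}\int_{J^N}e^{\lambda\sum f(x_i)}\rho_N(x)\,dx.
\end{equation*}
\end{Proposition}

\begin{proof}
On the Paley--Wiener space, the range of the projection $\SINE$, consider the trace class operators
\begin{equation*}
A=\SINE\chi_Je^{\lambda f}\SINE\ge0,\qquad B=\SINE b\,\SINE,\qquad b=e^{\lambda f}-1-\chi_Je^{\lambda f}.
\end{equation*}
We have $\E e^{\lambda S_f}=\det(1+A+B)$ and $\sum T^f_N=\det(1+A)$. Writing $B$ as an integral of rank one operators, we see that the trace norm of $(1+A)^{-1/2}B(1+A)^{-1/2}$ is at most $\int|b(y)|K(y)\,dy$, where $K(y)$ is the supremum of $|\phi(y)|^2$ over the Paley--Wiener functions satisfying
\begin{equation*}
\int_\R|\phi|^2+\int_Je^{\lambda f}|\phi|^2\le1.
\end{equation*}
It suffices to show that $\int|b|K=O(\lambda^{-c})$.

For such $\phi$ we have $|\phi^{(n)}|\le\pi^n$ on $\R$ for all $n\ge 0$; in particular, $K\le1$. Take $n=\lceil M\lambda/(2\log\lambda)\rceil$, so that $n^{-n}=e^{-M\lambda/2+o(\lambda)}$. The Taylor polynomial $P$ of $\phi$ at $0$ of degree $n-1$ satisfies $|\phi(y)-P(y)|\le(e\pi|y|/n)^n$. Fix $\eta>0$ and an interval $J'\subset J$ on which $f\ge M-\eta$. Then $\|P\|_{L_2(J')}\le e^{-(M-\eta)\lambda/2+o(\lambda)}$. Expansion in Legendre polynomials gives $|P(y)|\le C^n(1+|y|)^n\|P\|_{L_2(J')}$. Since $\eta$ is arbitrary,
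\begin{equation}\label{eq:K}
K(y)\le(1+|y|)^{2n}e^{-M\lambda+o(\lambda)}\quad\text{uniformly in }y\in\R.
\end{equation}

Choose $\alpha<1$ with $\alpha(1+\gamma)>1$, and $Y$ such that $f(y)\le(1-\alpha)M/2$ for $|y|\ge Y$. For $|y|\le Y$ we have $K\le e^{-M\lambda+o(\lambda)}$ by~\eqref{eq:K}, while $|b|\le e^{\lambda M'}$ with $M'<M$. For $Y\le|y|\le\lambda^\alpha$ we have $K\le e^{-(1-\alpha)M\lambda+o(\lambda)}$ and $|b|\le e^{(1-\alpha)M\lambda/2}$. Both regions contribute exponentially little. For $|y|>\lambda^\alpha$ we have $|b(y)|\le C\lambda|y|^{-2-\gamma}$, and this region contributes $O(\lambda^{1-\alpha(1+\gamma)})$.
\end{proof}

For $x\in\R^N$ let $\Delta(x)$ be the Vandermonde determinant and
\begin{equation*}
v(x)=\frac1N\sum x_i^2-\Bigl(\frac1N\sum x_i\Bigr)^2.
\end{equation*}
We shall use repeatedly that, by Selberg's formula, $\int_{I^N}\Delta^2=|I|^{N^2}e^{O(N^2)}$ for an interval $I$ of length $|I|$.

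\begin{Proposition}\label{prop:rho}
We have $\rho_N(x)=c_N\Delta(x)^2H_N(x)$, where
\begin{equation*}
\log c_N=-N^2\log N+O(N^2),\qquad 0\le H_N\le1,
\end{equation*}
and, uniformly for $x_1,\dots,x_N$ in a fixed bounded set,
\begin{equation*}
H_N(x)=\exp\bigl(-\pi^2v(x)/2\bigr)+O(N^{-1/2}).
\end{equation*}
\end{Proposition}

\begin{proof}
The Andr\'eief identity and the Harish-Chandra--Itzykson--Zuber formula give
\begin{gather*}
\rho_N(x)=\frac1{N!(2\pi)^N}\int_{[-\pi,\pi]^N}\bigl|\det(e^{ix_js_k})\bigr|^2ds,\\
\bigl|\det(e^{ix_js_k})\bigr|=\frac{|\Delta(x)\Delta(s)|}{\prod_{j<N}j!}\,\biggl|\int_{U(N)}e^{i\xi(U)}dU\biggr|,\qquad \xi(U)=\tr(\mathsf XU\mathsf SU^*).
\end{gather*}
Here $\mathsf X,\mathsf S$ are the traceless parts of the diagonal matrices with entries $x_j$ and $s_k$; removing the traces does not affect the modulus. Let $H_N(x)$ be the average of $|\int e^{i\xi}dU|^2$ over the Legendre ensemble, whose density on $[-\pi,\pi]^N$ is proportional to $\Delta(s)^2$. The assertion on $c_N$ and the bounds $0\le H_N\le1$ follow.

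To evaluate the integral over $U(N)$ we use Stein's method for eigenfunctions, as in E.~Meckes~\cite{Meckes}. In the Hilbert--Schmidt metric, $\xi$ is an eigenfunction of the Laplacian with eigenvalue $-2N$. Put
\begin{equation*}
\Gamma=\frac{|\nabla\xi|^2}{2N}=\frac{\|[\mathsf X,U\mathsf SU^*]\|_{HS}^2}{2N}.
\end{equation*}
By Schur orthogonality, $\int\Gamma\,dU=\int\xi^2dU=\tr\mathsf X^2\tr\mathsf S^2/(N^2-1)$, which is $v(x)v(s)+O(N^{-2})$. The operator norms of $\mathsf X,\mathsf S$ are bounded, so $|\nabla\Gamma|=O(N^{-1/2})$. The spectral gap of $U(N)$ equals $N$, so the variance of $\Gamma$ is $O(N^{-2})$. For $\phi(t)=\int e^{it\xi}dU$ and $0\le t\le1$, integration by parts now gives
\begin{equation*}
\phi'(t)=-t\int\Gamma e^{it\xi}dU=-t\,v(x)v(s)\phi(t)+O(1/N).
\end{equation*}
Hence $|\phi(1)|^2=e^{-v(x)v(s)}+O(1/N)$. In the Legendre ensemble the means of $N^{-1}\sum s_k$ and $N^{-1}\sum s_k^2$ are $0$ and $\pi^2/2+O(1/N)$, by the three-term recurrence. Their variances are $O(1/N)$, because the ensemble is determinantal with a projection kernel. Thus the mean of $|v(s)-\pi^2/2|$ is $O(N^{-1/2})$.
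\end{proof}

\begin{Corollary}\label{cor:window}
Under the assumptions of Proposition~\ref{prop:local},
\begin{equation}\label{eq:growth}
\log\E e^{\lambda S_f}\sim\frac{M^2\lambda^2}{4\log\lambda},
\end{equation}
and the sum in that proposition may be restricted to the window
\begin{equation}\label{eq:window}
\frac{M\lambda}{8\log\lambda}\le N\le\frac{2M\lambda}{\log\lambda}.
\end{equation}
\end{Corollary}

\begin{proof}
Proposition~\ref{prop:rho} gives $\log T^f_N\le\lambda NM-N^2\log N+CN^2$ for $N\ge1$. For any $\eta>0$ and large $N$, integrating over an interval where $f\ge M-\eta$, we also get $\log T^f_N\ge\lambda N(M-\eta)-N^2\log N-C_\eta N^2$. So the logarithm of the largest term in the window has the asymptotics~\eqref{eq:growth}. Below the window, $\log T_N^f\le(1+o(1))M^2\lambda^2/(8\log\lambda)$. Above it, $T_N^f\le e^{-\lambda NM/2}$.
\end{proof}

Let $\langle\,\cdot\,\rangle$ be the expectation in the Gaussian Unitary Ensemble with density proportional to $\Delta(y)^2\exp(-N\sum y_i^2/2)$, and let $\sigma$ be the semicircle law on $[-2,2]$. Let $\mathcal B_\rho$ be the Banach space of bounded holomorphic functions in the disc $|z|<\rho$. We need a form of the $1/N$ expansion that is holomorphic in the potential. It is obtained by Shcherbina's change of variables~\cite{Shcherbina}.

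\begin{Proposition}\label{prop:matrix}
There exist $\eta>0$, a ball $\mathcal U\subset\mathcal B_6$ centred at $0$, and holomorphic functions $F,G,\Psi_N$ on $\mathcal U$ with the following properties. They are bounded uniformly in large $N$, they are invariant under $W(y)\mapsto W(-y)$, and $F(0)=0$. Suppose that $W\in\mathcal U$ is real on $[-4,4]$ and is extended from $[-4,4]$ to a continuous real function on a compact interval $I\supset[-4,4]$, with $|W(y)|\le\eta(1+y^2)$. Then, uniformly in $W$, $I$ and $0\le a\le1$,
\begin{equation}\label{eq:matrix}
\log\bigl\langle\chi_{I^N}e^{-N\sum W(y_i)-av(y)}\bigr\rangle=N^2F(W)+\Psi_N(W)-aG(W)+O\Bigl(\frac aN+e^{-cN}\Bigr).
\end{equation}
\end{Proposition}

\begin{proof}
First we show that the choice of the interval is immaterial. The one-point function of an ensemble with density proportional to $\Delta^2\prod w(y_i)$ is the supremum of $|P(y)|^2w(y)/\int|P|^2w$ over polynomials of degree less than $N$. For $w=e^{-Ny^2/2}$ it is at most $Ce^{-c_0Ny^2}$ when $|y|\ge5/2$, by the classical bounds on Hermite functions. In particular, for large $N$ the interval $[-5/2,5/2]$ carries at least half of $\int|P|^2e^{-Ny^2/2}$. Therefore, for the weight $e^{-N(y^2/2+W)}$ on any interval between $[-5/2,5/2]$ and $I$, the one-point function is at most
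\begin{equation*}
2C\exp\bigl(-c_0Ny^2+\eta N(9+y^2)\bigr),\qquad|y|\ge5/2.
\end{equation*}
With $\eta=c_0/5$, all particles lie in $[-5/2,5/2]$ with probability $1-O(e^{-cN})$. It thus suffices to prove~\eqref{eq:matrix} with $I$ replaced by one interval between $[-5/2,5/2]$ and $[-4,4]$.

We look for $\zeta(x)=x+\psi(x)$, $\psi\in\mathcal B_5$, and a constant $\ell$ such that
\begin{equation}\label{eq:transport}
\frac{\zeta(x)^2-x^2}2+W(\zeta(x))-2\int L(x,y)\,d\sigma(y)-\ell=0,\quad
L(x,y)=\log\frac{\zeta(x)-\zeta(y)}{x-y}.
\end{equation}
The left-hand side is a holomorphic $\mathcal B_5$-valued function of $(W,\psi,\ell)$ near $0$. Its derivative in $(\psi,\ell)$ at $0$ is
\begin{equation*}
(\psi,\ell)\mapsto x\psi(x)-\ell-2\int\frac{\psi(x)-\psi(y)}{x-y}\,d\sigma(y).
\end{equation*}
The equation $x\psi-\ell=h$ has a unique solution, and $\|\psi\|\le\frac25\|h\|$. By the maximum principle the integral term has norm at most $\frac43\|\psi\|$. So the derivative is invertible. The implicit function theorem gives a locally unique solution of~\eqref{eq:transport}, holomorphic in $W$, with $\|\psi\|=O(\|W\|)$. By uniqueness, $\zeta$ is real for real $W$, and $W(-y)$ corresponds to $-\zeta(-x)$.

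Take $I=\zeta([-3,3])$ and substitute $y_i=\zeta(x_i)$. We have
\begin{equation*}
\Delta(y)^2dy=\Delta(x)^2\exp\Bigl(\sum_{i,j}L(x_i,x_j)\Bigr)dx.
\end{equation*}
By~\eqref{eq:transport}, the expectation in~\eqref{eq:matrix} becomes $e^{N^2F(W)}\langle\chi_{[-3,3]^N}e^{Q-av(\zeta(x))}\rangle$, where
\begin{equation*}
F(W)=-\ell-\iint L\,d\sigma\,d\sigma,\qquad Q=\iint L\,d\nu\,d\nu,\qquad\nu=\sum\delta_{x_i}-N\sigma.
\end{equation*}
Put $G(W)=\int\zeta^2d\sigma-(\int\zeta\,d\sigma)^2$. Let $\phi_j(x)=\max(-3,\min(x,3))^j$ and $Y=\sum_{j\ge1}4^{-j}|\int\phi_j\,d\nu|$. Cauchy's estimates for the Taylor coefficients of $L$, $\zeta$ and $\zeta^2$ show that on $[-3,3]^N$
\begin{equation*}
|Q|\le C\|W\|Y^2,\qquad|v(\zeta(x))-G(W)|\le CY/N.
\end{equation*}
By the theorem of G\"otze and Tikhomirov~\cite{GT}, the mean empirical distribution of the Gaussian Unitary Ensemble is within $C/N$ of $\sigma$ in the metric $d_{KS}$. Hence $|\langle\int\phi_j\,d\nu\rangle|\le C3^j$. As a function of the matrix, $\int\phi_j\,d\nu$ is Lipschitz with constant $j3^{j-1}\sqrt N$ in the Hilbert--Schmidt norm. Gaussian concentration gives first $\langle Y\rangle\le C$ and then $\langle e^{cY^2}\rangle\le C$, uniformly in $N$. Thus, if $\mathcal U$ is small and $N$ is large, $\langle\chi_{[-3,3]^N}e^Q\rangle$ is within $1/2$ of $1$ for all $W\in\mathcal U$, and $\langle\chi_{[-3,3]^N}Ye^{|Q|}\rangle\le C$. The proposition follows with $\Psi_N(W)=\log\langle\chi_{[-3,3]^N}e^Q\rangle$.
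\end{proof}

The last ingredient is a pair of exact formulas for the power sums $\mathsf t_j=\sum y_i^j$. They are the coefficients of the generating functions (3) and (4) in~\cite{MS}.

\begin{Proposition}[Harer and Zagier~\cite{HZ}, Morozov and Shakirov~\cite{MS}]\label{prop:HZ}
Define $h_k(N)$ by $\sum_Nh_k(N)z^N=z(1+z)^k(1-z)^{-k-2}$. Then $\langle\mathsf t_{2k}\rangle=N^{-k}(2k-1)!!\,h_k(N)$ and, for $\alpha+\beta=k$,
\begin{equation*}
\langle\mathsf t_{2\alpha+1}\mathsf t_{2\beta+1}\rangle=\frac{(2\alpha+1)!!\,(2\beta+1)!!}{N^{k+1}}\sum_{j=0}^{\min(\alpha,\beta)}\frac{(-1)^j(k-j)!\;h_{k-2j}(N)}{(2j+1)\,j!\,(\alpha-j)!\,(\beta-j)!}.
\end{equation*}
\end{Proposition}

Note that $h_k(N)\sim2^kN^{k+1}/(k+1)!$ as $N\to\infty$.

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Equality of the tails gives $\E e^{\lambda\overline S_f}-\E e^{\lambda\overline S_g}=O(e^{C\lambda})$ as $\lambda\to+\infty$. By~\eqref{eq:growth} for $f$, the function $g$ takes positive values. By~\eqref{eq:growth} for $g$, we then have $\max g=\max f=M$. Put $d=\int f-\int g$ and $D_N=\log(T_N^f/T_N^g)$, each function having its own interval $J$. By Corollary~\ref{cor:window},
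\begin{equation}\label{eq:compare}
\min_ND_N\le d\lambda+O(\lambda^{-c})\le\max_ND_N.
\end{equation}
Here and below $N$ runs over the window~\eqref{eq:window}. Set $\varepsilon=\sqrt{N/\lambda}$, so that $\varepsilon\asymp(\log\lambda)^{-1/2}$.

Move the maximum of $f$ to $0$ and put
\begin{equation*}
\varkappa=-f''(0),\qquad w(x)=M-f(x/\sqrt\varkappa)-x^2/2,\qquad W_\varepsilon(y)=\varepsilon^{-2}w(\varepsilon y).
\end{equation*}
Since $w(x)=O(x^3)$, the map $\varepsilon\mapsto W_\varepsilon\in\mathcal B_6$ is holomorphic near $0$ and vanishes there. Choose $J$ so short that $|w(x)|\le\eta x^2$ on $\sqrt\varkappa J$. After the substitution $x_i=\varepsilon y_i/\sqrt\varkappa$, Propositions~\ref{prop:rho} and~\ref{prop:matrix} yield
\begin{multline}\label{eq:T}
\log T_N^f=b_N+\lambda NM+N^2\log\varepsilon+N^2\Bigl(F(W_\varepsilon)-\frac12\log\varkappa\Bigr)\\
+\Psi_N(W_\varepsilon)-\frac{\pi^2\varepsilon^2}{2\varkappa}G(W_\varepsilon)+O(N^{-1/2}),
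\end{multline}
where $b_N=-N^2\log N+O(N^2)$ does not depend on $f$.

\emph{The maximum of $g$.} Suppose that it is degenerate or is attained at two points. Then the set $\{g\ge M-\varepsilon^2\}$ contains, inside the interval chosen for $g$, either an interval of length $c\sqrt\varepsilon$ or two intervals of length $c\varepsilon$ at distance at least $c$. Place all the particles there, in the second case $\lfloor N/2\rfloor$ in one interval and the rest in the other. In both cases we obtain
\begin{equation*}
\log T_N^g\ge\lambda NM-N^2\log N+\tfrac12N^2\log\varepsilon-CN^2.
\end{equation*}
By~\eqref{eq:T}, $D_N\le-N^2$ throughout the window, contrary to~\eqref{eq:compare}. So $g$ has a unique, non-degenerate maximum. We move it to $0$ and shorten the interval for $g$. Now~\eqref{eq:T} holds for $g$ as well, with data $\tilde\varkappa,\tilde w,\widetilde W_\varepsilon$.

\emph{The terms of order $N^2$.} The function $F(W_\varepsilon)-F(\widetilde W_\varepsilon)-\frac12\log(\varkappa/\tilde\varkappa)$ is holomorphic in $\varepsilon$ near $0$. If it is not identically zero, then $D_N$ has constant sign in the window and $|D_N|\ge\lambda^{3/2}$, contrary to~\eqref{eq:compare}. Hence
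\begin{equation}\label{eq:planar}
\tilde\varkappa=\varkappa,\qquad F(W_\varepsilon)\equiv F(\widetilde W_\varepsilon).
\end{equation}
Now $D_N=O(1)$, and~\eqref{eq:compare} gives $d=0$.

\emph{The bounded terms.} Suppose that $\tilde w(x)$ is neither $w(x)$ nor $w(-x)$. Marking even and odd parts in $y$ by the superscripts $e$ and $o$, put
\begin{equation*}
P=W_\varepsilon^e-\widetilde W_\varepsilon^e,\qquad U_\pm=W_\varepsilon^o\pm\widetilde W_\varepsilon^o.
\end{equation*}
The power series $P(y)$ and $U_+(y)U_-(y')$ in $\varepsilon$ are even, and they are not both zero. Let $2k-2$ be the smaller of their orders; then $k\ge2$. Their coefficients of $\varepsilon^{2k-2}$ have the form
\begin{equation*}
p\,y^{2k},\qquad q\,y^{2\alpha+1}(y')^{2\beta+1},\qquad\alpha,\beta\ge1,\quad\alpha+\beta=k,\quad(p,q)\ne(0,0).
\end{equation*}
Let $\Gamma$ be a bounded, holomorphic, reflection invariant function on $\mathcal U$. The function $\theta(s,t)=\Gamma(\widetilde W^e_\varepsilon+sU_+/2+tU_-/2)$ satisfies $\theta(-s,-t)=\theta(s,t)$, so
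\begin{equation*}
\Gamma(W_\varepsilon)-\Gamma(\widetilde W_\varepsilon)=\Gamma(W_\varepsilon)-\Gamma(W_\varepsilon-P)+\frac12\iint_{[-1,1]^2}\partial_s\partial_t\theta\,ds\,dt.
\end{equation*}
By Cauchy's estimates,
\begin{equation}\label{eq:D}
\begin{gathered}
\Gamma(W_\varepsilon)-\Gamma(\widetilde W_\varepsilon)=\varepsilon^{2k-2}\mathcal D\Gamma+O\bigl(\varepsilon^{2k-1}\sup|\Gamma|\bigr),\\
\mathcal D\Gamma=p\,\Gamma'(0)[y^{2k}]+\frac q2\,\Gamma''(0)[y^{2\alpha+1},y^{2\beta+1}].
\end{gathered}
\end{equation}
Apply~\eqref{eq:D} to $F$, $\Psi_N$ and $G$. From~\eqref{eq:planar} and~\eqref{eq:T} we get $\mathcal DF=0$ and
\begin{equation}\label{eq:DN}
D_N=\varepsilon^{2k-2}\bigl(\mathcal D\Psi_N+O(\varepsilon)\bigr).
\end{equation}

It remains to compute $\mathcal D\Psi_N$. In~\eqref{eq:matrix} take $I=[-4,4]$, $a=0$ and $W=tW_0$, with $W_0$ a real polynomial and $t$ real and small. As a function of $t$, the remainder is $O(e^{-cN})$, and its third derivative is $O(N^6)$. Finite differences with step $N^{-7}$ show that its first two derivatives at $t=0$ tend to zero. The restriction to $[-4,4]$ changes the moments of the $\mathsf t_j$ exponentially little. By polarization and Proposition~\ref{prop:HZ},
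\begin{align*}
\mathcal D\Psi_N=\mathcal D(N^2F+\Psi_N)&=-pN\langle\mathsf t_{2k}\rangle+\frac q2N^2\langle\mathsf t_{2\alpha+1}\mathsf t_{2\beta+1}\rangle+o(1)\\
&=N^{1-k}\bigl((C_1q-C_2p)h_k(N)-C_3q\,h_{k-2}(N)\bigr)+o(1),
\end{align*}
with constants $C_1,C_2,C_3>0$. The last of them comes from the term $j=1$, which is present because $\alpha,\beta\ge1$. Since $\mathcal D\Psi_N$ is bounded, $C_1q=C_2p$. Hence $q\ne0$, and $\mathcal D\Psi_N$ has a non-zero limit. By~\eqref{eq:DN}, $D_N$ has constant sign in the window and $|D_N|\ge c(\log\lambda)^{1-k}$. This contradicts~\eqref{eq:compare} with $d=0$. Therefore $g(x)=f(\pm x)$ near $0$, and by analyticity on all of $\R$.
\end{proof}

Theorem~\ref{thm:large} relies on the continuous version of the Borodin--Okounkov--Geronimo--Case formula~\cite{GC,BO,BC}. Let $f$ be as in that theorem. Adjusting the additive constant, write $\mathring f=i\varphi$ with $\varphi$ real on $\R$; then $\widehat{\varphi'}=-|\xi|\widehat f$. Put $r=2\pi R$ and $e_\lambda=\exp(i\lambda\varphi)$. Let $B_\lambda$ be the Hankel operator on $L_2(0,\infty)$ with kernel $\widehat{e_\lambda}(r+s+t)/2\pi$. In this notation the formula reads as follows.

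\begin{Proposition}[{\cite[Theorem 1]{Bufetov-mult}}]\label{prop:BO}
For $\lambda\in\mathbb C$ we have
\begin{equation*}
\E\exp\bigl(\lambda\overline S_{f(\,\cdot\,/R)}\bigr)=\exp\biggl(\frac{\lambda^2\|f\|^2_{\dot H_{1/2}}}{8\pi^2}\biggr)V_f(\lambda,r),\qquad V_f(\lambda,r)=\det\bigl(1-B_\lambda B_{\bar\lambda}^*\bigr).
\end{equation*}
\end{Proposition}

For real $\lambda$ we have $\|B_\lambda\|\le1$ and $0\le V_f\le1$, so the functionals have Gaussian tails uniformly in $R$. We study $V_f$ for $\lambda$ proportional to $r$. Let $f\ne0$. The function $\varphi'$ tends to zero at infinity, uniformly in smaller strips. A non-constant monotone function does not belong to $\dot H_{1/2}$, so $\mu=\max_\R\varphi'$ is positive. Set
\begin{equation*}
m(y)=\sup_{x\in\R}\im\varphi(x+iy).
\end{equation*}

\begin{Proposition}\label{prop:saddle}
\textup{(i)} If $0<\theta_1<1/\mu$, then $V_f(r\theta,r)=1+O(e^{-cr})$ uniformly for $\theta$ in a complex neighbourhood of $[0,\theta_1]$.

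\textup{(ii)} There are $y_0>0$ and distinct arcs $z_j(y)=x_j(y)+iy$, $1\le j\le n$, such that for $0<y<y_0$ the supremum $m(y)$ is attained exactly at the points $z_j(y)$, and $\varphi'(z_j(y))=m'(y)$, $m''(y)>0$. The functions $x_j$ and $m$ are analytic on $[0,y_0)$. The function $m'-\mu$ vanishes at $0$ to an even order $2k\ge2$, and
\begin{equation}\label{eq:angle}
x_j'(0)=\pm\cot(\pi/2k).
\end{equation}

\textup{(iii)} Put $\theta=1/m'(y)$, $a_j=\sqrt{1-ix_j'(y)}$, and write $z_j-\theta\varphi(z_j)=\omega_j+i\Lambda$, where $\omega_j$ is real and $\Lambda=y-\theta m(y)\in(0,y)$. Then, locally uniformly in $y\in(0,y_0)$,
\begin{equation}\label{eq:saddle}
\begin{gathered}
1-V_f(r\theta,r)=\frac{e^{-2r\Lambda}}{2\pi r\theta\,m''(y)}\bigl(P_r+O(r^{-1/2})\bigr),\\
P_r=-\sum_{j,l=1}^n\frac{a_j\bar a_l}{(z_j-\bar z_l)^2}\,e^{ir(\omega_j-\omega_l)}.
\end{gathered}
\end{equation}
\end{Proposition}

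\begin{proof}
Integrate by parts and shift the contour. For $0<y<\delta$ and $s>0$ we get, in the sense of the $L_2$ Fourier transform,
\begin{equation}\label{eq:shift}
\overline{\widehat{e_{\bar\lambda}}(r+s)}=\frac\lambda{r+s}\int_{\R+iy}\varphi'(z)e^{i(rz-\lambda\varphi(z))}e^{isz}\,dz.
\end{equation}
The number $2\pi\|B_{\bar\lambda}\|_{HS}$ is the norm of this function in $L_2((0,\infty),s\,ds)$. For $\lambda=r\theta$ with bounded $\theta$, Plancherel's theorem bounds this norm by
\begin{equation*}
C_y\exp\Bigl(r\sup_x\im\bigl(\theta\varphi(x+iy)\bigr)-ry\Bigr).
\end{equation*}
As $y\to0$, we have $y^{-1}\im\varphi(x+iy)\to\varphi'(x)$ uniformly in $x$. So $0<\theta_1m(y)<y$ for small $y$. Since $\varphi$ is bounded, (i) follows.

By the same convergence, for small $y$ the supremum $m(y)$ is attained only near the finitely many real points $x_0$ with $\varphi'(x_0)=\mu$. Where it is attained, $\im\varphi'=0$. Near $x_0$ write $\varphi'(z)=\mu-b\,\zeta(z)^{2k}$, where $b>0$ and $\zeta(z)=z-x_0+\dots$ is real on $\R$. The set $\{\im\varphi'=0,\ y>0\}$ near $x_0$ therefore consists of arcs $z(y)=x(y)+iy$, analytic at $y=0$, with $x'(0)=\cot(\pi l/2k)$, $1\le l\le2k-1$. Along such an arc
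\begin{equation*}
\frac d{dy}\im\varphi(z(y))=\varphi'(z(y))=\mu-(-1)^lb\,\Bigl(\frac y{\sin(\pi l/2k)}\Bigr)^{2k}(1+O(y)).
\end{equation*}
The finitely many functions $\im\varphi(z(y))$ are analytic and vanish at $0$. On a short interval $(0,y_0)$ any two of them either coincide or are strictly ordered. The largest ones have the smallest possible $k$ and have $l=1$ or $l=2k-1$. This proves (ii).

Differentiating $\varphi'(z_j)=m'$, we get $1/(i\varphi''(z_j))=a_j^2/m''$. This number has positive real part, so the maxima of $\im\varphi$ on $\R+iy$ are non-degenerate. They are critical points of $z-\theta\varphi(z)$. Take $\lambda=r\theta$ in~\eqref{eq:shift}. By Laplace's method, small fixed neighbourhoods of the points $z_j$ contribute
\begin{equation*}
\sqrt{\frac{2\pi}{r\theta m''}}\;e^{-r\Lambda}\Bigl(\sum_ja_je^{ir\omega_j+isz_j}+O\bigl(r^{-1/2}(1+s)e^{-sy}\bigr)\Bigr).
\end{equation*}
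On the rest of the line $\im\varphi\le m(y)-c$. By Plancherel's theorem, its contribution has norm $O(e^{-r(\Lambda+c)})$ in $L_2((0,\infty),s\,ds)$. To obtain (iii), use the relations $\int_0^\infty se^{isZ}ds=-Z^{-2}$ and $1-V_f=\|B_\lambda\|_{HS}^2+O(\|B_\lambda\|_{HS}^4)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:large}]
Let $\varepsilon_r$ be the distance in the theorem. Suppose that $\log(1/\varepsilon_r)/(r\log r)\to\infty$ along a sequence $r\to\infty$; the value $\varepsilon_r=0$ is allowed. All limits below are taken along this sequence. We must show that $f$ and $g$ are congruent. By the Central Limit Theorem in the form \cite[Theorem~1]{Bufetov} their norms are equal, and we may assume that they are non-zero. Objects attached to $g$ carry a tilde. We may also assume that $\mu\ge\tilde\mu$.

For complex $\lambda$ with $|\lambda|\le1$, the two Laplace transforms differ by at most $\int e^{|t|}\min(\varepsilon_r,e^{-ct^2})\,dt=O(\sqrt{\varepsilon_r})$. So the function $V_f(r\theta,r)-V_g(r\theta,r)$ is $O(\sqrt{\varepsilon_r})$ for $|\theta|\le1/r$. By Proposition~\ref{prop:saddle}(i), it is bounded near $[0,\theta_1]$ for any $\theta_1<1/\mu$. The three circles theorem gives the bound $O(\varepsilon_r^{c/\log r})$, first in a fixed disc around $0$ and then, along a finite chain of discs, on $[0,\theta_1]$. Thus for every $A>0$
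\begin{equation}\label{eq:close}
V_f(r\theta,r)-V_g(r\theta,r)=O(e^{-Ar})\quad\text{locally uniformly on }[0,1/\mu).
\end{equation}

Regard $z_j$, $\omega_j$ and $\Lambda$ as functions of $\theta$, and let a dot denote $d/d\theta$. Since $z_j$ is a critical point, $\dot\omega_j+i\dot\Lambda=-\varphi(z_j)$. Hence
\begin{equation}\label{eq:legendre}
x_j=\omega_j-\theta\dot\omega_j,\qquad y=\Lambda-\theta\dot\Lambda.
\end{equation}
For $j\ne l$ the difference $\omega_j-\omega_l$ is not constant. Otherwise $z_j-z_l$ would be a non-zero real constant, and the equality $\varphi'(z_j)=\varphi'(z_l)$ would make $\varphi'$ periodic. For a non-constant real-analytic $\omega$, the functions $e^{ir\omega}$ tend weakly to zero. So $P_r$ tends weakly to $\sum|a_j|^2/4y^2>0$, and it cannot tend to zero on an interval.

As $\theta\to1/\mu$ we have $\Lambda\to0$. If $\mu>\tilde\mu$, then~\eqref{eq:saddle}, \eqref{eq:close} and Proposition~\ref{prop:saddle}(i) for $g$ force $P_r\to0$ on an interval. So $\mu=\tilde\mu$, and~\eqref{eq:saddle} holds for both functions on a common interval $(\theta_0,1/\mu)$. The same argument excludes $\Lambda<\tilde\Lambda$ and $\Lambda>\tilde\Lambda$ on any subinterval. By~\eqref{eq:legendre}, $y(\theta)=\tilde y(\theta)$. Hence $m=\tilde m$ near $0$, $k=\tilde k$, and
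\begin{equation}\label{eq:PP}
P_r-\widetilde P_r\to0\quad\text{locally uniformly on }(\theta_0,1/\mu).
\end{equation}

Next we isolate the highest frequency in~\eqref{eq:PP}. Choose a point $\theta_*$ and number the arcs so that $\dot\omega_1<\dots<\dot\omega_n$ at $\theta_*$, and likewise for $g$. Exchanging $f$ and $g$ if necessary, assume that at $\theta_*$ the derivative of $\omega_n-\omega_1$ is at least that of $\tilde\omega_{\tilde n}-\tilde\omega_1$. Put
\begin{equation*}
Z=z_n-\bar z_1,\qquad\xi=\frac{x_n+x_1}2,\qquad\Pi=(a_n\bar a_1)^2=(\xi')^2-\frac{(Z')^2}4,
\end{equation*}
where primes denote $d/dy$. The functions $e^{-ir(\omega_n-\omega_1)}P_r$ tend weakly to $-a_n\bar a_1/Z^2\ne0$. In $e^{-ir(\omega_n-\omega_1)}\widetilde P_r$, all terms other than the one indexed by $(\tilde n,1)$ tend weakly to zero. By~\eqref{eq:PP} that term does not, so $\tilde\omega_{\tilde n}-\tilde\omega_1=\omega_n-\omega_1+d$ with a real constant $d$. Pass to a subsequence along which $e^{-2ird}$ has a limit $\beta$. From~\eqref{eq:legendre} and~\eqref{eq:PP} we get, for all small $y>0$,
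\begin{equation}\label{eq:Pi}
\widetilde Z=Z+d,\qquad\widetilde\Pi=\beta\,\Pi\cdot\Bigl(\frac{Z+d}Z\Bigr)^4.
\end{equation}
In particular $\widetilde\Pi-\Pi=(\tilde\xi')^2-(\xi')^2$ is real.

We claim that $d=0$. By~\eqref{eq:angle} and the equality $\widetilde Z'=Z'$, one of the following holds:
\begin{gather*}
Z'(0)=2i,\qquad\Pi(0)=\widetilde\Pi(0)=1+\cot^2(\pi/2k);\\
Z'(0)=2\bigl(\pm\cot(\pi/2k)+i\bigr),\qquad\Pi(0)=\widetilde\Pi(0)=-Z'(0)^2/4.
\end{gather*}
In neither case is $\Pi(0)Z'(0)$ real; in the second case this is because $3/(2k)$ is not an integer. Suppose that $d\ne0$. Since $\Pi(0)=\widetilde\Pi(0)\ne0$, the real numbers $Z(0)$ and $Z(0)+d$ are non-zero by~\eqref{eq:Pi}. The logarithmic derivative of~\eqref{eq:Pi} at $0$ gives
\begin{equation*}
(\widetilde\Pi-\Pi)'(0)=4\,\Pi(0)Z'(0)\Bigl(\frac1{Z(0)+d}-\frac1{Z(0)}\Bigr).
\end{equation*}
The left-hand side is real and the right-hand side is not. The claim is proved.

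Now $\beta=1$ and $\widetilde\Pi=\Pi$, whence $\tilde\xi=\pm\xi+a$ with real $a$. As $z_n=Z/2+\xi$ and $-\bar z_1=Z/2-\xi$, either $\tilde z_{\tilde n}=a+z_n$ or $\tilde z_{\tilde n}=a-\bar z_1$. Moreover,
\begin{equation*}
\tilde\varphi'(\tilde z_{\tilde n})=m'(y)=\varphi'(z_n)=\varphi'(\bar z_1).
\end{equation*}
By the identity theorem, $\tilde\varphi'(a\pm z)=\varphi'(z)$. The map $f\mapsto\varphi'$ is injective on $\dot H_{1/2}$ and commutes with translations and reflections, so $f$ and $g$ are congruent.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:moment}]
Put $k(s)=\int u(x)e^{2\pi isx}dx$. Applying the Andr\'eief identity twice, we get
\begin{equation*}
\tau_u(R)=\sum_{n\ge0}t_n(R),\qquad t_n(R)=\frac{R^n}{n!}\int_{[0,1]^n}\det\bigl(k(R(s_i-s_j))\bigr)_{i,j=1}^n\,ds.
\end{equation*}
The function $k$ is bounded and holomorphic in a horizontal strip. By Hadamard's inequality, $\tau_u$ is holomorphic in that strip, so $\tau_u\equiv\tau_{\tilde u}$. Since $t_n(-R)=(-1)^nt_n(R)$, the sums over even $n$ and over odd $n$ coincide separately.

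We may assume that $u\ne0$. As $k(-s)=\overline{k(s)}$ for real $s$, near zero
\begin{equation*}
k(s)=\varkappa\,(is)^m\exp\bigl(A(s)+iB(s)\bigr),
\end{equation*}
where $\varkappa\ne0$, $A$ and $B$ are real, $A$ is even, $A(0)=0$, and $B$ is odd. After a translation of $u$ we have $B'(0)=0$. For a permutation $\sigma$ put $A_\sigma=\sum_jA(R(s_j-s_{\sigma(j)}))$, and define $B_\sigma$ in the same way. Then, with $0^0=1$,
\begin{equation*}
t_n=\frac{\varkappa^nR^{n(m+1)}}{n!}\sum_\sigma\sgn\sigma\int_{[0,1]^n}\prod_j(s_j-s_{\sigma(j)})^m\,e^{A_\sigma}\re\bigl(i^{nm}e^{iB_\sigma}\bigr)\,ds.
\end{equation*}
The leading term of $\tau_u-1$ at $R=0$ comes from $t_1$ if $m=0$ and from $t_2$ if $m>0$. It shows that $\tilde u\ne0$, $\tilde m=m$ and $|\tilde\varkappa|=|\varkappa|$. We may take $\tilde\varkappa=\varkappa$: for $m=0$ this follows from $t_1$, for even $m>0$ from the leading term of $t_3$, and for odd $m$ it is achieved by reflecting $\tilde u$. Translate $\tilde u$ so that $\tilde B'(0)=0$.

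Let $p$ and $q_\pm$ be the orders of vanishing of $A-\tilde A$ and $B\pm\tilde B$ at zero, and let $q=q_++q_-$. Each of $q_\pm$ is either infinite, or odd and at least~$3$. We have
\begin{equation*}
\cos B_\sigma-\cos\tilde B_\sigma=-2\sin\frac{B_\sigma+\tilde B_\sigma}2\,\sin\frac{B_\sigma-\tilde B_\sigma}2.
\end{equation*}
So the order of $t_n-\tilde t_n$ is at least $n(m+1)+\min(p,q)$ for even $nm$. For odd $nm$ it is at least $n(m+1)+\min(p,q_-)$. For $n=2$ all $B_\sigma$ vanish, and the order is exactly $2(m+1)+p$. Comparing the sums over even $n$, we see that $p<\infty$ implies $q<p$.

Put $q_*=q$ for even $m$ and $q_*=q_-$ for odd $m$. Suppose that $q_*<\infty$; then $q_*<p$. In the difference of the sums over odd $n$, only the two $3$-cycles in the term $n=3$ contribute to the coefficient of $R^{3(m+1)+q_*}$. Set
\begin{equation*}
\Theta=(s_1-s_2)(s_2-s_3)(s_3-s_1),\qquad\Sigma_j=(s_1-s_2)^j+(s_2-s_3)^j+(s_3-s_1)^j.
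\end{equation*}
The coefficient is a non-zero multiple of $\int\Theta^m\Sigma_{q_+}\Sigma_{q_-}ds$ for even $m$ and of $\int\Theta^m\Sigma_{q_-}ds$ for odd $m$. For odd $j\ge3$ the polynomial $\Sigma_j$ has the sign of $\Theta$, because $(x+y)^j>x^j+y^j$ for $x,y>0$. Both integrals are therefore positive, which is a contradiction. So $q_*=q=p=\infty$. This means that $\tilde k(s)=k(\pm s)$, and the first assertion is proved.

For the second we use the analogue of the Aleksandrov families of measures on the circle, see~\cite{Simon}. Take $\beta\in(\alpha,1)$ and
\begin{equation*}
b(x)=\exp\bigl(-(1-ix)^\beta\bigr),\qquad u_\pm=2\re\frac{\pm b}{1\mp b}.
\end{equation*}
The function $b$ is bounded and holomorphic in the upper half-plane. On $\R$ it is $O(\exp(-c|x|^\beta))$, and $|b|$ attains its maximum $b(0)=1/e$ only at $0$. Hence $u_\pm$ have the required decay. They are not congruent, since $\max u_+>\max u_-$.

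Compress multiplication operators to the space of functions with spectrum in $[-\pi R,\pi R]$. This compression is multiplicative on bounded holomorphic functions in the upper half-plane. If $T$ is the compression of $\pm b$, then the compression of $1+u_\pm$ is
\begin{equation*}
(1-T)^{-1}+(1-T^*)^{-1}-1=(1-T^*)^{-1}(1-T^*T)(1-T)^{-1}.
\end{equation*}
The operator $T$ is of trace class, $\|T\|<1$, and $\tr T^n=R\int(\pm b)^n=0$ for $n\ge1$. So $\det(1-T)=1$, and $\tau_{u_\pm}(R)=\det(1-T^*T)$ does not depend on the sign.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:moment}]
For (2), take $u=-\chi_E$. For (1), let $f$ and $g$ give the same numbers, and take $u=e^f-1$, $\tilde u=e^g-1$. Then $\tau_u(R)=e^{dR}\tau_{\tilde u}(R)$, with $d=\int f-\int g$, on the given set, and by analyticity for all $R$. The series above gives $\tau_u(R)=1+k(0)R+O(R^4)$. Comparing the coefficients of $R^3$ in the logarithms, we find $k(0)=\tilde k(0)$. The coefficients of $R$ then give $d=0$, and Theorem~\ref{thm:moment} applies.
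\end{proof}

We do not know whether the condition on the maximum in Theorem~\ref{thm:one} can be removed, or whether the distributions at all scales determine an arbitrary real function in $\dot H_{1/2}(\R)$.

The plan of recovering a Taylor series from a leading term and its first correction is taken from inverse spectral theory. Colin de Verdi\`ere and Guillemin~\cite{CdVG} carried it out for a semiclassical Schr\"odinger operator, at a non-degenerate critical point of the potential with non-zero third derivative. For the sine process, the closest inverse result known to us is due to Claeys and Tarricone~\cite{CT}, who recover the profile of a one-parameter family of even symbols from the determinants by an Abel transform. The cost $N^2\log N$ of crowding $N$ particles into an interval, which lies behind~\eqref{eq:growth}, appears in Holcomb and Valk\'o~\cite{HV}. Lower bounds on the Kolmogorov--Smirnov distance to the Gaussian limit for the sine-$\beta$ process with $\beta<2$ were recently obtained by Bufetov and Gorbunov~\cite{BG}.

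\end{document}
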